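# Sharp Limits of Uniform Discretization for Memoryless Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dębowski called a Bayesian model uniformly discretizable if $\mu(n)$ digits of the parameter reproduce the probability of $n$ observations and $\nu(m)$ observations reveal $m$ digits. We determine when a memoryless model can be encoded so that both functions are powers. Let the Shannon redundancy have growth exponent $\beta$. Under a mild tail condition, and apart from a null set of parameters, such a code exists if and only if $\beta<1$. The optimal exponent of $\mu$ is $\beta/(1-\beta)$, and for $\beta>0$ the optimal exponent of $\mu\circ\nu$ ranges exactly over $[1/(1-\beta),(1+\beta)/(1-\beta)]$. The null set cannot be avoided. For a $k$-parameter exponential family and $\nu(\mu(n))=O(n^a)$, its least Hausdorff dimension is $k-1+1/a$.

## 1 Introduction

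To compare the complexity of a parameter with that of the data, one writes the parameter as a sequence of digits. Dębowski [1], building on Vovk and V'yugin [2], singled out the models in which the digits and the data keep pace with each other. He examined several examples, each with a code chosen in advance. The code, however, is not part of the statistical problem. Which models are uniformly discretizable under *some* code, and how good is the best code?

We answer this question for memoryless models and power-law rates. Two demands compete. The parameters that share a prefix must be close enough to have nearly the same likelihood, while the prefix must be learned exactly. We show that, up to a null set, a polynomial bound on the Hellinger entropy is necessary and sufficient to meet both. No smoothness is assumed.

It is suggested in [1] that $\mu(n)$ should follow the redundancy on a logarithmic scale, and it is observed that $\mu(\nu(m))$ tends to exceed $m$. Under a tail condition, we prove that redundancy $n^\beta$ requires $n^{\beta/(1-\beta)}$ digits and forces a polynomial excess. We also find all possible exponents of this excess.

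The null set matters even for a biased coin. Proposition 2 of [1] asserts that exponential families are uniformly discretizable at every parameter. We show that no code achieves this, and we determine how many parameters must be discarded. The compression theorems of [1] are unaffected, since they take the relevant condition as a hypothesis.

Later work on randomness and Bayesian consistency, such as [3,4], does not optimize over codes. The closest results come from two other areas. The link between expected redundancy and metric entropy is known from [5,6], and our Proposition 1 is an almost sure version of it. Estimators that return the same answer on independent samples are studied under the name of replicability [7,8]. Hopkins et al. [9] relate replicable estimation of a finite-dimensional mean to isoperimetry, an idea we use in Section 4. Aamand et al. [10] select replicably from a finite set $C$ of distributions in total variation. Our Lemma 2 does so in Hellinger distance, with a sample size only quadratic in $\ln|C|$. These works concern one accuracy at a time, whereas a discretization is a single deterministic code that must control the likelihood and the posterior at all scales.

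Section 2 relates redundancy to entropy. Section 3 constructs the codes and proves the general lower bounds. Section 4 shows that all remaining exponents occur. Section 5 treats the exceptional parameters of exponential families.

Let $\mathbb X$ be a countable alphabet and $\mathbb Y=\{0,\dots,D-1\}$, $D>1$. The set $\Delta$ of distributions on $\mathbb X$ carries the Hellinger metric $d(p,q):=\|\sqrt p-\sqrt q\|_2$. We write $\boldsymbol P_p$ for the i.i.d. measure with marginal $p$. A *memoryless model* is a Borel prior $\boldsymbol Q$ on $\Delta$. It determines the joint law $\boldsymbol T$ of $(p,\boldsymbol x)$, the mixture $\boldsymbol Y:=\int\boldsymbol P_p\,d\boldsymbol Q(p)$, and the Shannon redundancy
$$R_n:=\ln[\boldsymbol P_p(x^n)/\boldsymbol Y(x^n)].$$

A *code* is a Borel injection $\rho:\Theta\to\mathbb Y^{\mathbb N}$, where $\Theta\subset\Delta$ is Borel and $\boldsymbol Q(\Theta)=1$. The first $m$ digits of $\rho(p)$ are denoted $\theta^m$. The *cell* $A(w)$ consists of those $p$ whose code begins with $w$. We put $\boldsymbol Q(w):=\boldsymbol Q(A(w))$ and $\boldsymbol T(x,w):=\int_{A(w)}\boldsymbol P_p(x)\,d\boldsymbol Q(p)$.

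**Definition 1 (cf. [1]).** *Let $\mu$ and $\nu$ be nondecreasing, unbounded, and integer-valued. The triple $(\rho,\mu,\nu)$ is a* discretization *if for all $p\in\Theta$ and $\boldsymbol P_p$-almost all $\boldsymbol x$,*
$$\lim_{n\to\infty}\ \sup_{m\ge\mu(n)}\frac{\big|\ln[\boldsymbol Q(\theta^m)\boldsymbol P_p(x^n)/\boldsymbol T(x^n,\theta^m)]\big|}{\ln m}=0,\tag{1}$$
$$\lim_{m\to\infty}\ \inf_{n\ge\nu(m)}\boldsymbol T(x^n,\theta^m)/\boldsymbol Y(x^n)=1.\tag{2}$$

*Remark:* These are conditions (3) and (4) of [1], but we are free to choose the set $\Theta$ of full measure. Removing a null set changes neither $\boldsymbol Q(w)$ nor $\boldsymbol T(x,w)$. To obtain a discretization, it therefore suffices to verify (1) and (2) $\boldsymbol T$-almost surely.

**Definition 2.** *A pair $(\upsilon,\lambda)$ of positive numbers is* feasible *if there is a discretization with $\mu(n)=\lceil n^\upsilon\rceil$ and $\nu(m)=\lceil m^{1/\lambda}\rceil$. With $\inf\emptyset=\infty$, define three exponents.*

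(i) *The* gap exponent *$\alpha$ is the infimum of $\upsilon/\lambda$ over feasible pairs.*

(ii) *The* redundancy exponent *$\beta$ is the infimum of $b>0$ such that $R_n\le n^b$ eventually, $\boldsymbol T$-almost surely.*

(iii) *The* entropy exponent *$\gamma$ is the infimum of $g>0$ for which there are finite sets $C_n\subset\Delta$ with $\ln|C_n|=O(n^g)$ such that $d^2(p,C_n)\le1/n$ eventually, for $\boldsymbol Q$-almost all $p$.*

Thus $\alpha$ is the best exponent in the bound $\mu(\nu(m))\le m^\alpha$ of [1, Definition 2], for power laws and large $m$. A bound on the growth of $\mu$ is natural here, because padding a code with zeros inflates the tolerance $o(\ln m)$ in (1).

We call a model *light-tailed* if, for $\boldsymbol Q$-almost all $p$, the function $\Lambda(x):=\ln^+[p(x)/\boldsymbol Y(x)]$ of one symbol has all moments under $p$. This holds whenever $\sum_{x\in\mathbb X}\boldsymbol Y(x)^{1-\delta}<\infty$ for some $\delta>0$, and hence for Zipf laws.

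The codes of Section 3 are obtained by an averaging argument. We do not address whether they preserve recursiveness of the prior.

## 2 Bounds for the Redundancy and the Metric Entropy

We often restrict $n$ to powers of two, which we call *dyadic*. Events of probability $O(n^{-\epsilon})$ then occur finitely often by the Borel-Cantelli lemma. Reindexing the sets in Definition 2(iii) shows that
$$\gamma\le g/t\quad\text{if}\quad\ln|C_n|=O(n^g)\ \text{ and }\ d^2(p,C_n)=O(n^{-t})\tag{3}$$
for dyadic $n$ and almost all $p$. We also use the standard bound on the total variation distance between samples of size $n$,
$$\|\boldsymbol P_p^n-\boldsymbol P_q^n\|_{TV}\le\sqrt n\,d(p,q).\tag{4}$$

The first lemma will be applied both to the whole model and to single cells.

**Lemma 1 (few balls).** *For every prior, $n\ge1$, and $r>0$, there is a set $C\subset\Delta$ with $1\le|C|\le e^{2r}$ such that*
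$$\boldsymbol T\big(R_n\le r,\ d^2(p,C)>48r/n\big)\le2e^{-r}.$$

*Proof.* Let $q_i:=\boldsymbol Y(\cdot\,|x^{i-1})\in\Delta$. Since $\sum_x\sqrt{p(x)q_i(x)}\le e^{-d^2(p,q_i)/2}$, the process
$$\exp\Big(-\tfrac12R_n+\tfrac12\sum_{i\le n}d^2(p,q_i)\Big)$$
is a supermartingale under $\boldsymbol P_p$. Outside an event of probability $e^{-r}$, the inequality $R_n\le r$ thus implies $\sum_{i\le n}d^2(p,q_i)\le3r$. In that case the vector $y(x^n):=n^{-1}\sum_{i\le n}\sqrt{q_i}$ satisfies $\|\sqrt p-y(x^n)\|\le\eta:=\sqrt{3r/n}$.

Let $S$ be the set of $p$ whose closed ball of radius $2\eta$ has prior below $e^{-2r}$. For each $y$, the set $\{p\in S:\|\sqrt p-y\|\le\eta\}$ is empty or lies in one such ball. Hence
$$\boldsymbol T\big(p\in S,\ R_n\le r,\ \|\sqrt p-y(x^n)\|\le\eta\big)\le\sum_{x^n}e^r\boldsymbol Y(x^n)e^{-2r}=e^{-r}.$$
A maximal subset of $\Delta\setminus S$ with pairwise distances above $4\eta$ has at most $e^{2r}$ points and covers $\Delta\setminus S$ within $4\eta$. Take it as $C$, or take any singleton if it is empty. $\square$

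**Proposition 1.** *If $\beta<1$ then $\gamma\le\beta/(1-\beta)$. For a light-tailed model, $\gamma=\beta/(1-\beta)$ if $\beta<1$, and $\gamma=\infty$ otherwise.*

*Proof.* For the first claim, apply Lemma 1 with $r=n^b$, where $\beta<b<1$, and use (3).

For the second, it suffices to prove $\beta\le\gamma/(1+\gamma)$ when $\gamma<\infty$. Fix $b\in(\gamma/(1+\gamma),1)$ and $\epsilon>0$. For dyadic $n$ there are sets $C_n$ with $\ln|C_n|=O(n^b)$ and $d^2(p,C_n)\le n^{b-1}$ eventually. For $c\in C_n$ and $x\in\mathbb X$, put $q_c(x):=(1-1/n)c(x)+\boldsymbol Y(x)/n$. Let $\boldsymbol U_n$ be the average of the measures $\boldsymbol P_{q_c}$.

By the maximal inequality, $\sup_i\boldsymbol U_n(x^i)/\boldsymbol Y(x^i)\le n$ with probability at least $1-1/n$. So eventually, for all $i$,
$$R_i\le\ln n+\ln|C_n|+\sum_{l\le i}\xi_l,\qquad\xi_l:=\ln\frac{p(x_l)}{q_c(x_l)},\tag{5}$$
where $c\in C_n$ is nearest to $p$.

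Now fix a typical $p$. Eventually $h:=d^2(p,q_c)\le2n^{b-1}+4/n$. By the tail condition, we also eventually have $\xi_l\le\ln n+\Lambda(x_l)\le n^\epsilon$ for all $l\le n$. The variables $v_l:=1-e^{-\xi_l/2}$ are independent, with $\mathbf Ev_l=h/2$ and $\mathbf Ev_l^2\le h$. Moreover,
$$\xi_l\le2v_l+(1+\xi_l^+)v_l^2.$$
For $v_l\ge0$ this follows from the power series of $-2\ln(1-v_l)$, and for $v_l<0$ from the bound $\ln(1+u)\ge u-u^2/2$, $u\ge0$.

Thus, for $i\le n$, the sum in (5) is eventually at most
$$nh+2\max_{i\le n}\Big|\sum_{l\le i}(v_l-h/2)\Big|+(1+n^\epsilon)\sum_{l\le n}v_l^2.$$
By Doob's inequality, this nonnegative variable has mean $O(n^{b+\epsilon})$. It is therefore eventually below $n^{b+2\epsilon}$, which gives $\beta\le b+2\epsilon$. $\square$

## 3 Construction and Optimality of Codes

The digits of our codes will list successive approximations of $p$, chosen so that each can be recovered exactly from the data.

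**Definition 3.** *A* stable estimator of order $(a,g)$ *consists of finite sets $C_n\subset\Delta$ and Borel maps $f_n:\Delta\to C_n$ and $\hat f_n:\mathbb X^{N_n}\to C_n$, for dyadic $n$. We require that $N_n=O(n^a)$, that $\ln|C_n|=O(n^g)$, and that for some $\eta>0$,*
$$\hat f_n(x^{N_n})=f_n(p)\quad\text{and}\quad d^2(p,f_n(p))\le n^{-1-\eta}\tag{6}$$
*eventually, $\boldsymbol T$-almost surely.*

We use the theorem of Le Cam and Birgé [11] in the following form. For every finite $C\subset\Delta$ and $s\ge1$, there is a map $\psi:\mathbb X^s\to C$ such that
$$\mathbf E_p\,d^2(p,\psi(x^s))\le K_0\big[d^2(p,C)+(1+\ln|C|)/s\big]\quad\text{for all }p\in\Delta,\tag{7}$$
where $K_0$ is an absolute constant.

The mean of $\sqrt\psi$ can be estimated much more accurately than $\sqrt p$ itself, so it is this mean that we round. The rounding is a random partition of Hilbert space, cf. [12]. We obtain it by projecting a Gaussian perturbation, as in [13], and applying the exponential-clock coupling, see [14].

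**Lemma 2.** *If $g>\gamma$ and $a>1+2\gamma$, there is a stable estimator of order $(a,g)$.*

*Proof.* Choose $g_0>\gamma$ and $\eta>0$ with $(1+3\eta)g_0\le g$ and $(1+3\eta)(1+2g_0)+2\eta\le a$. For dyadic $n$, put $\varepsilon^2:=n^{-1-3\eta}$ and $\delta:=n^{-\eta}$. There are sets $C=C_n$ with $H:=1+\ln|C|=O(\varepsilon^{-2g_0})$ such that $d(p,C)\le\varepsilon$ eventually, for almost all $p$. Let
$$s:=\lceil H/\varepsilon^2\rceil,\qquad t:=\lceil H/\delta^2\rceil,\qquad N_n:=st=O(n^a).$$

Let $V$ be the span of $\{\sqrt c:c\in C\}$. With $\psi$ from (7), define $y(p):=\mathbf E_p\sqrt{\psi(x^s)}\in V$. Let $\hat y$ be the average of $\sqrt\psi$ over $t$ disjoint blocks of data. If $d(p,C)\le\varepsilon$, then (7) and independence give
$$\|y(p)-\sqrt p\|=O(\varepsilon),\qquad\mathbf E_p\|\hat y-y(p)\|=O(\varepsilon/\sqrt t).\tag{8}$$

Let $G$ be a standard Gaussian vector in $V$ and $\sigma:=\varepsilon/\sqrt H$. For $y\in V$, let $\hat c\in C$ minimize $\|y+\sigma G-\sqrt c\|$, and let $\pi_y$ be its law. Comparing the two Gaussian laws yields
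$$\|\pi_y-\pi_{y'}\|_{TV}\le\|y-y'\|/\sigma.\tag{9}$$

Next, let $c_0\in C$ minimize $\|y-\sqrt c\|$. Put $Z:=\max_c\langle G,u_c\rangle$, where $u_c$ is the unit vector along $\sqrt c-\sqrt{c_0}$ and $u_{c_0}:=0$. By the choice of $\hat c$,
$$\|y-\sqrt{\hat c}\|^2-\|y-\sqrt{c_0}\|^2\le2\sigma Z\|\sqrt{\hat c}-\sqrt{c_0}\|\le2\sigma Z\big(\|y-\sqrt{\hat c}\|+\|y-\sqrt{c_0}\|\big).$$
Since $\mathbf EZ\le\sqrt{2H}$, we obtain
$$\mathbf E\|y-\sqrt{\hat c}\|\le\|y-\sqrt{c_0}\|+2\sqrt2\,\varepsilon.\tag{10}$$

Take independent standard exponential variables $(E_c)_{c\in C}$ and put $F(y):=\operatorname{argmin}_cE_c/\pi_y(c)$. Then $F(y)$ has law $\pi_y$. For $\pi=\pi_y$, $\pi'=\pi_{y'}$, and $c$ in both supports,
$$\Pr\big(F(y)=F(y')=c\big)=\Big[\sum_{c'}\max\Big(\frac{\pi(c')}{\pi(c)},\frac{\pi'(c')}{\pi'(c)}\Big)\Big]^{-1}\ge\frac{\min(\pi(c),\pi'(c))}{1+\|\pi-\pi'\|_{TV}}.$$
Summing over $c$ gives $\Pr(F(y)\ne F(y'))\le2\|\pi-\pi'\|_{TV}$.

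Put $f_n(p):=F(y(p))$ and $\hat f_n:=F(\hat y)$, and suppose $d(p,C)\le\varepsilon$. By (8) and (9), the two values differ with probability $O(\sqrt{H/t})=O(\delta)$. By (8), (10), and Markov's inequality, $d(p,f_n(p))>\varepsilon/\delta$ has probability $O(\delta)$ as well. All constants are absolute, and $(\varepsilon/\delta)^2=n^{-1-\eta}$.

By Fubini's theorem, we may fix the $E_c$ so that
$$\boldsymbol T\big(d(p,C)\le\varepsilon\text{ and (6) fails}\big)=O(n^{-\eta}).$$
The Borel-Cantelli lemma completes the proof. $\square$

**Lemma 3.** *If there is a stable estimator of order $(a,g)$, then every pair with $\upsilon>g$ and $\upsilon/\lambda>a$ is feasible.*

*Proof.* Put $n_j:=2^j$ and $m_j:=\lceil n_{j-1}^\upsilon\rceil$. Let $F_j(p):=f_{n_j}(p)$ if the distance bound in (6) holds, and let $F_j(p):=*$ otherwise. For $j\ge j_0$, with $j_0$ large, positions $m_{j-1}+1,\dots,m_j$ have room to record $F_j(p)$. Define $\rho(p)$ in this way, with zeros in the initial positions. Let $\Theta$ consist of those $p$ for which $F_j(p)\ne*$ eventually. Then $\boldsymbol Q(\Theta)=1$, and $\rho$ is injective on $\Theta$ because $F_j(p)\to p$.

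*Condition (1).* If $n_{j-1}<n\le n_j$ and $m\ge\mu(n)$, then $m\ge m_j$. Fix $j$ and $c\in C_{n_j}$ with $\boldsymbol Q(F_j=c)>0$. Put $\boldsymbol Q_c:=\boldsymbol Q(\cdot\,|F_j=c)$ and $\delta_j:=n_j^{-\eta/2}$. For $p$ with $F_j(p)=c$, define
$$L_n:=\frac{\boldsymbol P_p(x^n)}{\boldsymbol P_c(x^n)},\qquad S:=\max_{n\le n_j}|L_n-1|,\qquad\kappa:=1-\tfrac12d^2(p,c).$$
Under $\boldsymbol P_c$, Kakutani's martingale $\kappa^{-n}\sqrt{L_n}$ has mean 1. For $n\le n_j$, its variance is at most $\kappa^{-2n_j}-1=O(\delta_j^2)$. By Doob's inequality, $\max_{n\le n_j}|\sqrt{L_n}-1|$ has $L^2$ norm $O(\delta_j)$. Consequently $\mathbf E_cS=O(\delta_j)$.

Under the product measure $\boldsymbol Q_c\otimes\boldsymbol P_c$, the variables $S_m:=\mathbf E[S\,|\,\theta^m,\boldsymbol x]$ form a martingale in $m$. For $m\ge m_j$, the cell $A(\theta^m)$ lies within $\{F_j=c\}$. Hence
$$\Big|\frac{\boldsymbol T(x^n,\theta^m)}{\boldsymbol Q(\theta^m)\boldsymbol P_c(x^n)}-1\Big|\le S_m\qquad\text{for }n\le n_j,\ m\ge m_j.$$
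With probability $1-O(\delta_j)$, both $S$ and $\sup_mS_m$ are at most $1/2$. The ratio inside the logarithm in (1) then lies in $[1/3,3]$ for all these $n$ and $m$ at once.

By (4), passing from the product measure to $\boldsymbol T(\cdot\,|F_j=c)$ changes this probability by at most $\delta_j$. Averaging over $c$ and applying the Borel-Cantelli lemma proves (1).

*Condition (2).* For $i\ge j_0$ and $w\in\mathbb Y^{m_i}$, consider the event
$$E:=\{\theta^{m_i}=w\text{ and }\hat f_{n_l}=F_l(p)\text{ for all }l\ge i\}.$$
These countably many events cover a set of full measure. Since $p$ is almost surely a function of $\boldsymbol x$, Lévy's zero-one law gives $\boldsymbol T(E|x^n)\to1$ almost surely on $E$.

Let $m_{j-1}<m\le m_j$ and $n\ge\nu(m)$. For large $j$ we have $n\ge n_{j-2}^{\upsilon/\lambda}\ge\max_{l\le j}N_{n_l}$. On $E$, the string $x^n$ therefore determines $\theta^m$. Thus $\boldsymbol T(x^n,\theta^m)/\boldsymbol Y(x^n)\ge\boldsymbol T(E|x^n)$ on $E$, which proves (2). $\square$

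We turn to the converse. Condition (1) does not force a cell to have a small diameter, but it confines most of the cell to a few small balls. Given a discretization, put $N:=\nu(\mu(n))$. Let $\hat w_n(x^N)$ maximize $\boldsymbol T(x^N,w)$ over $w\in\mathbb Y^{\mu(n)}$. By (2),
$$\boldsymbol P_p\big(\hat w_n=\theta^{\mu(n)}\big)\to1\qquad\text{for all }p\in\Theta.\tag{11}$$

**Lemma 4 (short lists).** *Let a discretization satisfy $\mu(n)\le n^{O(1)}$, and let $\epsilon\in(0,1)$. There are sets $C_n(w)\subset\Delta$ of at most $n^\epsilon$ points such that, for almost all $p$ and all large dyadic $n$, the string $w=\theta^{\mu(n)}$ satisfies*
$$\boldsymbol P_p(\hat w_n=w)\ge3/4\quad\text{and}\quad d^2(p,C_n(w))\le n^{\epsilon-1}.\tag{12}$$

*Proof.* The first inequality follows from (11). For the second, apply Lemma 1 with $r=(\epsilon/2)\ln n$ to each prior $\boldsymbol Q(\cdot\,|A(w))$ with $\boldsymbol Q(w)>0$. The redundancy of this prior is the logarithm in (1), which is almost surely $o(\ln n)$. The error probabilities, averaged over $w$, are at most $2n^{-\epsilon/2}$ and hence summable. $\square$

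**Theorem 1.** *For every memoryless model, the following holds.*

(i) *If $\upsilon>\gamma$, there is a discretization with $\mu(n)=\lceil n^\upsilon\rceil$ and $\nu(m)=\lceil m^{2+1/\upsilon}\rceil$.*

(ii) *If $\upsilon<\gamma$, there is no discretization with $\mu(n)=O(n^\upsilon)$, whatever $\nu$ may be.*

*Proof.* For (i), use Lemmas 2 and 3 with $\gamma<g<\upsilon$ and $1+2\gamma<a<1+2\upsilon$. For (ii), take the union of all lists in Lemma 4. It has at most $D^{\mu(n)}n^\epsilon$ points, so (3) gives $\gamma\le\upsilon/(1-\epsilon)$ for every $\epsilon$. $\square$

In terms of the redundancy, we obtain our main result.

**Theorem 2.** *A light-tailed model has a feasible pair if and only if $\beta<1$. In that case, the infimum of feasible $\upsilon$ is $\beta/(1-\beta)$. If $0<\beta<1$, then*
$$\frac1{1-\beta}\le\alpha\le\frac{1+\beta}{1-\beta}.\tag{13}$$

*Proof.* Everything except the lower bound in (13) follows from Theorem 1 and Proposition 1, since $\alpha\le1+2\gamma$.

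Take a feasible pair and put $a:=\upsilon/\lambda$, so that $N\sim n^a$. For $w=\theta^{\mu(n)}$,
$$-\ln\boldsymbol Q(w)=R_N+\ln\frac{\boldsymbol T(x^N,w)}{\boldsymbol Q(w)\boldsymbol P_p(x^N)}-\ln\frac{\boldsymbol T(x^N,w)}{\boldsymbol Y(x^N)}.$$
The first fraction has $\boldsymbol P_p$-mean at most 1, so it is eventually below $n$ for dyadic $n$. The second tends to 1. Hence $\boldsymbol Q(w)\ge\exp(-n^{a\beta+\epsilon})$ eventually.

At most $\exp(n^{a\beta+\epsilon})$ strings of length $\mu(n)$ have so large a prior. Taking the union of their lists, we get $\gamma\le(a\beta+\epsilon)/(1-\epsilon)$ from (3). Thus $a\ge\gamma/\beta=1/(1-\beta)$. $\square$

## 4 Extremal Examples

Fix $b\in(0,1)$ and put $z(l):=l^{-1/b}/\zeta(1/b)$. For angles $\phi\in[0,\pi/2]^{\mathbb N}$, define a distribution on $\mathbb N\times\{0,1\}$ by
$$p_\phi(l,0):=z(l)\cos^2\phi_l,\qquad p_\phi(l,1):=z(l)\sin^2\phi_l.$$
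Since $d^2(p_\phi,p_{\phi'})=\sum_l4z(l)\sin^2((\phi_l-\phi'_l)/2)$, we have
$$\tfrac12\sum_lz(l)(\phi_l-\phi_l')^2\le d^2(p_\phi,p_{\phi'})\le\sum_lz(l)(\phi_l-\phi_l')^2.\tag{14}$$

*Example 1 (Zipf-distributed bits).* In the model $\mathcal B_b$, the angles are independent and uniform on $\{0,\pi/2\}$. This is the accessible description model of [1, Example 4], with binary digits and the uniform prior.

*Example 2 (Zipf-distributed coins).* In the model $\mathcal C_b$, the angles are independent and uniform on $[0,\pi/2]$. Each index $l$ now has its own coin, whose bias follows the Jeffreys prior.

Both models are light-tailed, since $\boldsymbol Y(l,i)=z(l)/2$.

**Lemma 5.** *In both models, $\gamma=b/(1-b)$ and $\beta=b$. Moreover, for $0<g<b/(1-b)$ and small $h$, every set of squared diameter at most $h$ has prior at most $\exp(-h^{-g})$.*

*Proof.* Choose $g<g'<b/(1-b)$ and put $k:=\lceil h^{-g'}\rceil$. By (14), any two members of the set satisfy
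$$\sum_{l\le k}(\phi_l-\phi'_l)^2\le2h/z(k)=o(k).$$
For fixed $\phi'$, the terms are independent and bounded, with means at least $\operatorname{Var}\phi_1>0$. Hoeffding's inequality bounds the probability of this event by $e^{-\Omega(k)}$. This proves the last claim, and hence $\gamma\ge b/(1-b)$.

Conversely, round the first $O(n^{b/(1-b)})$ angles to precision $1/n$ and set the others to zero. The squared error is $O(1/n)$, so $\gamma\le b/(1-b)$. Proposition 1 gives $\beta=b$. $\square$

The two models differ in how many cells the data can tell apart. To show this, we use Borell's inequality [15]. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$, let $B$ be the unit ball of $\ell^2$, and let $\Phi$ be the normal distribution function. If a Borel set $G$ has $\Gamma(G)=\Phi(t)$, then $\Gamma(G+\delta B)\ge\Phi(t+\delta)$.

**Lemma 6.** *Fix $\epsilon>0$ and let $N$ be large. In the model $\mathcal C_b$, let $(G_w)$ be finitely many Borel sets such that $d^2(p_\phi,p_{\phi'})\ge1/(4N)$ whenever $\phi$ and $\phi'$ lie in different sets. After removing at most $\exp(N^{b/(1+b)+2\epsilon})$ of the sets, the rest have total prior at most $5N^{-\epsilon/2}$.*

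*Proof.* Put $k:=\lceil N^{b/(1+b)}\rceil$ and $L:=kN^\epsilon$. Then $z(l)\le k/N$ for $l>k$. Write $u:=(\phi_1,\dots,\phi_k)$. For $l>k$, write $\phi_l=(\pi/2)\Phi(\omega_l)$, where $\omega$ has law $\Gamma$. This change of variables is 1-Lipschitz. Let $G_{w,u}$ be the set of $\omega$ with $(u,\omega)\in G_w$.

Remove every $G_w$ for which $\Gamma(G_{w,u})>e^{-L}$ for some $u$. To count these sets, divide the range of $u$ into $N^k$ cubes of side $\pi/(2N)$. By (14), two points with the same $\omega$ and with $u,u'$ in one cube have squared distance at most $\pi^2/(4N^2)<1/(4N)$. So $G_{w,u}$ and $G_{w',u'}$ are disjoint when $w\ne w'$ and $u,u'$ share a cube. Hence at most $N^ke^L$ sets are removed, which is within the stated bound.

Now fix $u$ and put $\delta:=1/(5\sqrt k)$. The sets $G_{w,u}+\delta B$ are pairwise disjoint, since $(k/N)(2\delta)^2<1/(4N)$. A remaining section of positive measure has $\Gamma(G_{w,u})=\Phi(-t)\le e^{-L}$, so $t\ge\sqrt L$ for large $N$. Therefore
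$$\Gamma(G_{w,u}+\delta B)\ge\Phi(-t+\delta)\ge\delta\,\Phi'(t)\ge\delta t\,\Phi(-t)\ge\tfrac15N^{\epsilon/2}\,\Gamma(G_{w,u}).$$
Sum over $w$ and integrate over $u$. $\square$

The product of two models draws $q$ and $p$ independently from their priors and emits pairs of symbols according to $q\otimes p$.

**Theorem 3.** *The model $\mathcal B_b$ has $\alpha=1/(1-b)$, and $\mathcal C_b$ has $\alpha=(1+b)/(1-b)$. For $0<b'\le b$, the product $\mathcal B_b\otimes\mathcal C_{b'}$ is light-tailed and has*
$$\beta=b,\qquad\alpha=\max\Big\{\frac1{1-b},\ \frac{1+b'}{1-b'}\Big\}.\tag{15}$$
*Hence every pair $(\beta,\alpha)$ allowed by (13) occurs.*

*Proof.* In $\mathcal B_b$, take $g>b/(1-b)$, $a>g/b$, and $k:=\lceil n^g\rceil$. Let $f_n$ keep the first $k$ angles and set the others to zero. The squared error is $O(k^{1-1/b})$, as required by (6). These angles can be read from $\lceil n^a\rceil$ observations, except with the summable probability $k\exp(-n^az(k))$. This is a stable estimator of order $(a,g)$. Lemma 3 and (13) give $\alpha=1/(1-b)$.

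In the product, the one-symbol marginal is a product of Zipf laws, so the tails are light. The squared distance lies between the maximum and the sum of the squared distances in the factors. Thus Lemma 5 gives $\gamma=b/(1-b)$, and so $\beta=b$. Combine the estimator above with that of Lemma 2 for $\mathcal C_{b'}$, decreasing $\eta$ if necessary. Lemma 3 then gives the upper bound on $\alpha$ in (15).

In view of (13), it remains to prove $\alpha\ge(1+b')/(1-b')$. Take a feasible pair, put $a:=\upsilon/\lambda$, and fix $\epsilon$. By Lemma 4 and Fubini's theorem, there is a $q$ such that (12) eventually holds at $q\otimes p_\phi$ for almost all $\phi$. The map $p_\phi\mapsto q\otimes p_\phi$ is an isometry. By (4), the sets
$$G_w:=\{\phi:\boldsymbol P_{q\otimes p_\phi}(\hat w_n=w)\ge3/4\}$$
satisfy the hypothesis of Lemma 6, with $N\sim n^a$.

Consider the balls around the lists of the removed sets. They cover prior mass $1-o(1)$ of $\mathcal C_{b'}$ by at most $n^\epsilon\exp(N^{b'/(1+b')+2\epsilon})$ sets of squared diameter at most $4n^{\epsilon-1}$. By Lemma 5, this requires
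$$a\Big(\frac{b'}{1+b'}+2\epsilon\Big)\ge(1-\epsilon)\frac{b'}{1-b'}.$$
Let $\epsilon\to0$. The same argument without $q$, together with (13), settles $\mathcal C_b$. $\square$

In particular, the sufficient condition $\upsilon>2b/(1-b)$, obtained for $\mathcal B_b$ in [1], improves to $\upsilon>b/(1-b)$, and no code does better. The last example shows that Theorem 2 needs a tail condition.

*Example 3 (heavy tails).* Let the parameter be a sequence $\omega$ of fair bits. An observation is a pair $(l,\omega^l)$, where $\Pr(l\ge k)=k^{-1/b}$ and $b>0$ is arbitrary. Then $R_n=\ln2\cdot\max_{i\le n}l_i$, so $\beta=b$. One observation with $l\ge k$ reveals $\omega^k$. Truncation at $k=\lceil n^g\rceil$ is therefore a stable estimator of order $(a,g)$ whenever $g>b$ and $a>g/b$. Thus $\alpha\le1$ for every value of $\beta$.

## 5 Exceptional Parameters of Exponential Families

So far we have freely discarded a null set of parameters. The next statement shows that this is necessary. Related topological arguments appear in hypothesis testing [16] and in replicable estimation of coins [17].

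**Proposition 2.** *The domain $\Theta$ of a discretization contains no arc.*

*Proof.* Suppose that $t\mapsto p_t\in\Theta$ is continuous and injective on $[0,1]$. Let $W_m$ be the most probable prefix of length $m$ given $x^{\nu(m)}$. By (2), $\boldsymbol P_{p_t}(W_m=\rho(p_t)^m)\to1$ for each $t$. Hence the closed sets
$$\Big\{t:\max_w\boldsymbol P_{p_t}(W_m=w)\ge2/3\text{ for all }m\ge i\Big\},\qquad i\in\mathbb N,$$
cover $[0,1]$. By Baire's theorem, one of them contains an interval $J$. For each $m\ge i$, the maximizing $w$ is locally constant on $J$, and therefore constant. For every $t\in J$, it eventually equals $\rho(p_t)^m$. So $\rho(p_t)$ is constant on $J$, a contradiction. $\square$

Thus [1, Proposition 2] cannot hold at all parameters. Its proof assumes that a cell contains a sufficiently large ball around the true parameter, which fails near cell boundaries. For a coin with the uniform prior, for instance, the first binary digit of the bias $1/2$ is never learned. We now find the exact size of the obstruction.

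*Example 4 (an exponential family).* Let $p_\vartheta(x)\propto p_0(x)\exp\langle\vartheta,\tau(x)\rangle$, where $p_0>0$ and $\tau:\mathbb X\to\mathbb R^k$ has affinely independent components. Let $I:=[0,1]^k$ lie in the interior of the natural parameter space, and let the prior have a density on $I$ bounded away from $0$ and $\infty$. We abbreviate $\boldsymbol P_\vartheta:=\boldsymbol P_{p_\vartheta}$. On $I$, both $d^2(p_\vartheta,p_{\vartheta'})$ and the Kullback-Leibler divergence $K(\vartheta,\vartheta')$ are within constant factors of $|\vartheta-\vartheta'|^2$.

We need two facts about Hausdorff dimension.

(a) *Mass transference* [18]. Let $z_i\in[0,1]$, $r_i\to0$, and $0<s<1$. If almost every point of $[0,1]$ lies in infinitely many balls $B(z_i,r_i^s)$, then the points of $[0,1]$ that lie in infinitely many $B(z_i,r_i)$ form a set of dimension at least $s$.

(b) *Slicing* [19, Theorem 7.7]. If the sections $\{t:(t,u)\in E\}$ of a set $E\subset\mathbb R^k$ have dimension at least $s$ for a set of $u\in\mathbb R^{k-1}$ of positive measure, then $\dim E\ge k-1+s$.

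**Theorem 4.** *Consider Example 4 and let $a>1$. Every discretization with $\mu(n)\le n^{O(1)}$ and $\nu(\mu(n))=O(n^a)$ satisfies*
$$\dim\{\vartheta\in I:p_\vartheta\notin\Theta\}\ge k-1+1/a.\tag{16}$$
*Equality is attained by Cantor's code, which interleaves the digits of the coordinates, with $\mu(n)=\lceil(k/2)\log_Dn\rceil$ and $\nu(m)=\lceil D^{2am/k}\rceil$.*

*Proof.* *The lower bound.* For dyadic $n$, put
$$\pi_n(\vartheta):=\max_w\boldsymbol P_\vartheta(\hat w_n=w),\qquad Z_n:=\{\vartheta\in I:\pi_n(\vartheta)\le1/2\}.$$
By (4), $\pi_n$ has Lipschitz constant $O(n^{a/2})$. So there is a $c>0$ such that $\pi_n\le3/4$ within distance $cn^{-a/2}$ of $Z_n$. By (11), a point that is this close to $Z_n$ infinitely often has $p_\vartheta\notin\Theta$.

Fix $\epsilon\in(0,1/5)$. By Lemma 4 and Fubini's theorem, almost every segment $[0,1]\times\{u\}$ has the property that almost all its points eventually satisfy (12). Fix such a segment. Divide it into intervals of length between $\ell_n:=n^{-1/2+2\epsilon}$ and $2\ell_n$.

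Suppose that one of these intervals misses $Z_n$. By connectedness, a single string $w$ has $\boldsymbol P_\vartheta(\hat w_n=w)>1/2$ throughout it. Its points that satisfy (12) then lie near the single list $C_n(w)$. They occupy length
$$O\big(n^\epsilon\,n^{(\epsilon-1)/2}\big)=o(\ell_n).$$
The points of the segment that violate (12) have total length $o(1)$. Hence the intervals that miss $Z_n$ also have total length $o(1)$.

Choose a point $z\in Z_n$ in each of the other intervals. Almost every point of the segment lies in infinitely many of the balls $B(z,2\ell_n)$. For $s:=(1-5\epsilon)/a$ and large $n$, we have $(cn^{-a/2})^s>2\ell_n$. By (a), the exceptional points of the segment have dimension at least $s$. Now (b) and $\epsilon\to0$ give (16).

*The upper bound.* For every $\vartheta\in I$,
$$\ln\frac{\boldsymbol P_{\vartheta'}(x^n)}{\boldsymbol P_\vartheta(x^n)}=\langle\vartheta'-\vartheta,S_n\rangle-nK(\vartheta,\vartheta'),\qquad S_n:=\sum_{i\le n}\big(\tau(x_i)-\mathbf E_\vartheta\tau\big).\tag{17}$$
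By the law of the iterated logarithm, $|S_n|=O(\sqrt{n\ln\ln n})$ almost surely. A cell of depth $m$ is a box with sides of order $D^{-m/k}$. For $m\ge\mu(n)$, expression (17) is therefore $O(\sqrt{\ln\ln n})=o(\ln\mu(n))$ uniformly on the cell of $\vartheta$. This proves (1).

Integrating over $|\vartheta'-\vartheta|\le1/n$ gives $\boldsymbol Y(x^n)/\boldsymbol P_\vartheta(x^n)=\Omega(n^{-k})$. For $|\vartheta'-\vartheta|\ge n^{-1/2}\ln n$, expression (17) is at most $-\Omega(\ln^2n)$. Thus the posterior mass of the ball of radius $n^{-1/2}\ln n$ around $\vartheta$ tends to 1. For large $m$ and $n\ge\nu(m)$, this radius is below $r_m:=m^2D^{-am/k}$.

Consequently, (2) holds unless $\vartheta$ lies within $r_m$ of the boundary of a cell of depth $m$ for infinitely many $m$. These boundaries lie in $O(D^{m/k})$ hyperplanes. Their $r_m$-neighborhood in $I$ is covered by $O(D^{m/k}r_m^{1-k})$ cubes of side $r_m$. The series $\sum_mD^{m/k}r_m^{1-k+s}$ converges for $s>k-1+1/a$. So the excluded points form a Borel set of dimension at most $k-1+1/a$. This set is null and contains all points with ambiguous expansions. Its complement in $I$ gives the required domain $\Theta$. $\square$

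Cantor's code is therefore optimal for exponential families, and the trade-off it exhibits holds for every code with polynomially bounded $\mu$. As the exponent of $\nu\circ\mu$ decreases to 1, the parameters that must be discarded approach the full dimension of the model.
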